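\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{Cardinality or Proportion?\\ A Fixed-Compute Learner That Plateaus on Bounded Density Classes at Any Positive Share of Fresh Real Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can generative models remain accurate indefinitely when each is trained on only $n$ examples from a growing pool of real and synthetic data? Kazdan et al.\ (2024) observed plateauing test losses in this \emph{accumulate-subsample} workflow, and asked whether the cardinality or the proportion of real data matters more. We study both questions for arbitrary, possibly nonconvex, classes of conditional densities bounded above and away from zero, with a fixed prompt distribution and an initially real pool. Let $\alpha$ be the real share of each new batch. (a) Vovk's aggregating algorithm for the Brier loss, with learning rate of order $1/\log n$, has expected excess test loss $O(R\min\{1/\alpha,\,1+\log(1+t)\})$ at every generation $t$, where $R$ is the usual clean-data resolvability bound. It uses no provenance labels and no memory of earlier models. For a finite class containing the truth, the guarantee depends on $\alpha$ only through the cardinality $\alpha n$. (b) For $\alpha\le1/2$, the amplification factor is sharp for this learner in the worst case over priors. (c) Standard learners have no such guarantee. On one fixed class, least squares collapses for all small $\alpha>0$ and all large $n$. On a class of at most $n$ models, maximum likelihood collapses at any prescribed $\alpha<1$. The positive result rests on a symmetry that makes the mean model-data feedback loop a gradient flow.
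\end{abstract}

\section{Introduction}

The web can grow faster than any training budget. A model is then trained on a small sample of what has been published, much of it written by earlier models, and its own output joins the pool. Will such a sequence of models stay useful?

\citet{kazdan} introduced the \emph{accumulate-subsample} workflow to study this question. In five task-settings they saw test losses degrade slowly and typically plateau. They suggested that the behavior does not depend on the learning algorithm, and that collapse is unlikely if real data keep arriving. They also examined experimentally whether protection comes from the number of real examples or from their share of the training set.

Existing theory does not settle these questions. Guarantees for accumulating data typically train on the whole pool, so that the new error made at each generation tends to zero \citep{gerstgrasser,dey,barzilai,wang}. Under a fixed budget, that error never shrinks. Moreover, the pool is a mixture of models, so it lies outside any nonconvex model class, and refitting can amplify old errors. Appendix~\ref{app:related} discusses related work in more detail.

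We show that both difficulties can be overcome by a learner whose predictions are differences of one symmetric function of the data. Its average output is then a gradient, and the pool descends an energy. The total energy available over all generations is of the order of the statistical error of a \emph{single} generation.

Our contributions are the following.
\begin{enumerate}
\item For every class of conditional densities bounded above and away from zero, we prove a test-loss bound for the aggregating learner that holds at all generations (Theorem~\ref{thm:main}). Any positive share of fresh real data gives a plateau. With none, the excess loss grows at most logarithmically. The theorem concerns the actual finite pool, including the reuse of examples.
\item For this learner, we determine up to constants the worst-case factor by which feedback amplifies the clean-data bound. This quantifies the roles of cardinality and proportion (Section~\ref{sec:card}).
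\item We give bounded classes on which least squares and maximum likelihood collapse despite fresh real data, while the aggregating learner does not (Section~\ref{sec:standard}). The plateau therefore does depend on the algorithm.
\end{enumerate}

\section{Accumulate-Subsample with an Influx of Real Data}\label{sec:setup}

\subsection{The Training Workflow}

An example $z=(x,y)$ consists of a prompt $x\sim\mu$ and a response $y$. A \emph{density} is a conditional density $f(y\mid x)$ with respect to a probability measure $\nu$, and we identify it with the law of $z$ that it induces. A constant prompt gives unconditional generation. Norms and inner products are those of $L^2(\mu\otimes\nu)$. Real data have density $p$, and the excess test cross-entropy of a model $g$ is $\KL(p\|g)$.

Fix a budget $n\ge2$, an initial pool size $N_0\ge n$, a batch size $1\le m\le N_0$ and a real share $\alpha\in[0,1)$. The pool starts with $N_0$ independent real examples. At generation $t=0,1,\dots$:
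\begin{enumerate}
\item Draw a training set $S_t$ of $n$ examples uniformly from the pool, with replacement.
\item Fit a model $g_t$ to $S_t$.
\item Add to the pool $m$ independent examples from $\alpha p+(1-\alpha)g_t$.
\end{enumerate}
The schedule of \citet{kazdan} is $\alpha=0$ and $N_0=m=n$. Taking $m$ much smaller than $N_0$ describes many models that each contribute a small part of the web. We write $\F_t$ for the history before $S_t$ is drawn, and set
\[
N_t=N_0+tm,\qquad s_t=1+\log(N_t/N_0)\le1+\log(1+t).
\]

\subsection{The Aggregating Learner}

Let $\HH$ be a measurably parametrized class of densities with a prior $\pi$. We assume that, for constants $0<b\le1\le B$,
\begin{equation}\label{eq:bounded}
b\le h\le B\quad\text{for all }h\in\HH,\qquad p\le B.
\end{equation}
The class need not be convex, smooth or identifiable, and it need not contain $p$. For a learning rate $\eta>0$, define the Brier loss and the soft minimum of the training loss by
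\[
\ell_h(x,y)=\frac12\int h(y'\mid x)^2\,\nu(dy')-h(y\mid x),\qquad
L(S)=-\frac1\eta\log\E_{h\sim\pi}\exp\Big(-\eta\sum_{z\in S}\ell_h(z)\Big).
\]
Let $S+z$ denote $S$ with $z$ appended. The \emph{aggregating learner} returns
\begin{equation}\label{eq:learner}
g_S(y\mid x)=1-L\big(S+(x,y)\big)+\int L\big(S+(x,y')\big)\,\nu(dy').
\end{equation}
A response is thus likely when it would be cheap to add to the training set. This is the prediction rule of Vovk's aggregating algorithm for the Brier game \citep{vovk,vovkzhdanov}, at a learning rate so small that no truncation at zero is needed. Lemma~\ref{lem:learner} shows that $g_S$ is a density close to an exponentially weighted average of $\HH$.

Our benchmark is the index of resolvability \citep{barroncover,zhang},
\[
R=\inf_\rho\Big\{\E_{h\sim\rho}\|h-p\|^2+\frac{1+\KL(\rho\|\pi)}{\eta n}\Big\},
\]
where $\rho$ ranges over distributions on $\HH$. It is the standard risk bound for exponential weights trained on $n$ \emph{real} examples. For instance, if $p\in\HH$ and $\pi$ is uniform on an $\epsilon$-net of size $K$, then $R\le\epsilon^2+(1+\log K)/(\eta n)$.

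\section{A Plateau Under a Fixed Compute Budget}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:bounded}. There are constants $\eta_0,C>0$, depending only on $b$ and $B$, with the following property. If $\eta\le\eta_0$ and $\eta\log(n^2m/N_0)\le1$, then the aggregating learner in the workflow of Section~\ref{sec:setup} satisfies
\[
\E\,\KL(p\|g_t)\le C\,R\,\min\Big\{\frac1\alpha,\ s_t\Big\}\qquad\text{for every }t\ge0,
\]
where $1/0=\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The rate $\eta=\min\{\eta_0,1/(2\log n)\}$ is always allowed, and requires no knowledge of $\alpha$, $m$, $N_0$ or $t$. When $N_0\ge n^2m$, the constant rate $\eta_0$ is allowed.

The idea is easiest to see in an informal limit with an infinite pool and small batches. Let $\Phi(q)=\E_{S\sim q^n}g_S$ be the average model fitted to a pool with density $q$, and put
\[
U(q)=\frac1{n+1}\E_{S'\sim q^{n+1}}L(S')+\frac12\|q\|^2.
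\]
Because $L$ is symmetric in its $n+1$ arguments, differentiating and using \eqref{eq:learner} gives $\nabla U(q)=q-\Phi(q)$. This holds exactly at finite $n$, so it accounts for all the bias that subsampling creates. With the logarithm of the pool size as time, the pool follows
\[
\dot q=\alpha p+(1-\alpha)\Phi(q)-q=-\nabla\Big[(1-\alpha)U(q)+\frac\alpha2\|q-p\|^2\Big].
\]
The energy in brackets starts below $R$, and $U$ is never below $-O(R)$. Hence $\alpha\|q-p\|^2=O(R)$ at all times. Also $\int\|\dot q\|^2=O(R)$, so the Cauchy--Schwarz inequality gives $\|q-p\|^2=O(Rs)$ at time $s$. The proof adds control of large batches and of the dependence among examples in a finite pool.

\section{How Cardinality and Proportion Enter the Test Loss}\label{sec:card}

Late training sets contain on average $n_{\rm real}=\alpha n$ real examples. Taking $\rho$ to be the point mass at $p$ in the definition of $R$ gives the following.

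\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $\alpha>0$, let $\HH$ have $K$ members including $p$, and let $\pi$ be uniform. Then
\[
\sup_{t\ge0}\E\,\KL(p\|g_t)\le\frac{C(1+\log K)}{\eta\,n_{\rm real}}.
\]
\end{corollary}

Apart from the factor $1/\eta$, which can be taken to be $O(\log n)$, this is the classical rate for choosing among $K$ models from $n_{\rm real}$ clean examples. In this worst-case sense the learner does nearly as well as if a perfect detector had removed all synthetic examples, even when they are an overwhelming majority.

Richer classes behave differently. If $R$ scales as $n^{-\sigma}$ with $0<\sigma<1$, the plateau in Theorem~\ref{thm:main} scales as
\[
n_{\rm real}^{-\sigma}\,\alpha^{-(1-\sigma)}.
\]
Both quantities now matter, and their exponents sum to one. The next result shows that the factor multiplying $R$ cannot be improved.

\begin{theorem}\label{thm:sharp}
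There are absolute constants $c,C_1>0$ with the following property. Let $\nu$ be uniform on $\{-1,1\}$, let $\HH=\{h_\theta(y)=1+\theta y:|\theta|\le1/2\}$, and let $p=h_0$. Suppose $\eta\le\eta_0$, $\alpha\le1/2$ and $s_t\ge2$, and put $\kappa=\max\{\alpha,1/s_t\}$. For every $a\in(0,1/8]$ with $\kappa a^2\ge C_1\log n/(\eta n)$, there is a prior for which $R\le\kappa a^2$ and the aggregating learner satisfies
\[
\E\,\KL(p\|g_t)\ge ca^2\ge c\,R\,\min\{1/\alpha,s_t\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The prior depends on $\kappa$, $a$ and $\eta n$. The theorem concerns this learner and is not a lower bound for all algorithms.

\section{Do Standard Learners Plateau?}\label{sec:standard}

One might expect fresh real data to protect any accurate learner. They do not. In both examples below, responses lie in $\{0,1\}$, the measure $\nu$ is uniform, the class contains the truth, and ties may be broken arbitrarily. Both hold for all $N_0$ and $m$ allowed in Section~\ref{sec:setup}. Proofs are in Appendix~\ref{app:standard}.

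\subsection{Model Collapse in Least Squares}

Least squares minimizes the same Brier loss that the aggregating learner uses. Let prompts be uniform on $[0,1]$. For $\theta\in[0,1]$, model $h_\theta$ responds $1$ with probability $\delta\omega$ if $x<\theta$ and with probability $\omega$ if $x\ge\theta$. The truth is $h_0$, so $\theta$ measures how much of a rare behavior has been forgotten.

\begin{theorem}\label{thm:ls}
There are absolute constants $\alpha_0,\delta,\omega\in(0,1/100)$ such that, for all $\alpha\le\alpha_0$ and $n\ge13/\omega$, the least-squares estimates satisfy
\[
\liminf_{t\to\infty}\PP\Big(\hat\theta_t\ge1-\frac2{\omega n}\ \Big|\ \F_t\Big)\ge0.9\quad\text{almost surely.}
\]
\end{theorem}

\subsection{Model Collapse in Maximum Likelihood}

Let prompts be uniform on $\{1,\dots,K\}$. For $0\le k\le K$, model $h_k$ responds with a fair coin if $x\le k$, and otherwise responds $1$ with probability $\delta$. The truth is $h_0$, while $h_K$ is pure noise.

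\begin{theorem}\label{thm:mle}
For every $\alpha<1$ and $\epsilon\in(0,1/4]$ there are $\delta\in(0,1/100)$ and an integer $J\ge2$ such that, for all $n\ge4J$ and $K=\lfloor n/J\rfloor$, the maximum likelihood estimates satisfy
\[
\liminf_{t\to\infty}\PP(\hat k_t=K\mid\F_t)\ge1-\epsilon\quad\text{almost surely.}
\]
If each model is instead trained on the whole pool, then $\PP(\hat k_t=0\text{ for all }t)\ge1-\epsilon$.
\end{theorem}

In each example, a subsampling error on a few prompts becomes established in the pool and makes an error on the neighboring prompts likely. The long-run excess loss is bounded below independently of $n$. Both classes satisfy \eqref{eq:bounded} with constants independent of $n$. For fixed $\alpha>0$, Theorem~\ref{thm:main} with a uniform prior therefore keeps the aggregating learner's excess loss on them at $O(\log^2n/n)$ forever.

\section{Discussion}

For bounded density classes, a fixed budget and any positive share of fresh real data are enough to contain model collapse, provided that the learner is chosen with the feedback loop in mind. Accuracy on real data is not a sufficient criterion. Small finite-sample biases can keep pushing the pool in one direction, whereas a bias that is the gradient of a small energy can move it only a limited distance.

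Our results have limits. As in \citet{kazdan}, compute is counted in training examples, and evaluating \eqref{eq:learner} may be expensive. The constants depend on the density bounds, and the prompt distribution does not evolve, so we obtain no useful bound for long autoregressive generations. Theorems~\ref{thm:ls} and~\ref{thm:mle} describe long-run limits and give no time scale. A natural next step is to find an efficient approximation of \eqref{eq:learner} that preserves its symmetry.

\appendix

\section{Related Work}\label{app:related}

Training on the whole pool has been analyzed for linear regression \citep{gerstgrasser}, exponential families \citep{dey} and regular maximum likelihood \citep{barzilai}. The last of these papers also constructs irregular families that collapse when no fresh data arrive. Fresh real data are treated by \citet{kanabar} for discrete distributions and by \citet{turgeman} for Gaussians. \citet{bertrand} prove local stability when the real share is large enough, and \citet{hardt} shows that any positive share suffices for unconstrained population-level retraining.

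The closest general guarantee is that of \citet{wang}, who use essentially our pool but train on all of it. They assume a uniform learning rate over a convex class of distributions and combine errors through the convexity of a metric. At a fixed budget, adding errors in that way would multiply the squared error by $1/\alpha^2$ or $\log^2t$. Theorem~\ref{thm:main} needs no convexity and gives $1/\alpha$ or $\log t$. For classification, \citet{amin} show that empirical risk minimization can stall at an error of order $1/n$ when synthetic labels are the majority. Their consistent learners use the earlier models and growing samples. We know of no earlier guarantee for general nonconvex classes that holds uniformly over generations with a fixed budget and an arbitrarily small real share.

Several of our tools come from elsewhere. Symmetric interactions yield Lyapunov functions for reinforced processes \citep{pemantle,benaim} and for learning in potential games \citep{hofbauer}. \citet{marchi} study model collapse through limiting differential equations. Lemma~\ref{lem:pool} uses the PAC-Bayesian method for martingales \citep{seldin}. Our counterexamples are akin to the instability of strict equilibria under sampled best responses \citep{oyama}. What we add is the observation that \eqref{eq:learner} makes self-consuming training a gradient system with an energy of order $R$, together with the finite-pool analysis.

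\section{The Aggregating Learner: Mathematical Results and Proofs}\label{app:main}

\subsection{Setup}

In this appendix, $c,C>0$ depend only on $b$ and $B$, and in particular not on $\eta$. We take $\eta_0\le b/(8B^2)$ and reduce it twice below.

Put $d_h=\ell_h-\ell_p$, so that $|d_h|\le2B$. Direct calculation shows that, for densities $h,f\le B$ and $q\le2B$,
\begin{equation}\label{eq:brier}
\int d_h\,dq=\tfrac12\|h-q\|^2-\tfrac12\|p-q\|^2,\qquad \int(\ell_h-\ell_f)^2\,dq\le C\|h-f\|^2.
\end{equation}
If a random variable $X$ satisfies $\eta|X-\E X|\le1$, then Jensen's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give
\begin{equation}\label{eq:soft}
\E X-\eta\Var X\le-\eta^{-1}\log\E e^{-\eta X}\le\E X.
\end{equation}
We also use the Gibbs variational formula: for bounded $F$,
\[
\log\E_\pi e^F=\max_\rho\{\E_\rho F-\KL(\rho\|\pi)\},
\]
with the maximum attained at $d\rho\propto e^F d\pi$.

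For a dataset $S$, define the posterior $\rho_S(dh)\propto\exp(-\eta\sum_{z\in S}d_h(z))\,\pi(dh)$, and let
\begin{gather*}
L^\circ(S)=L(S)-\sum_{z\in S}\ell_p(z),\qquad
\lambda_S(z)=L^\circ(S+z)-L^\circ(S)=-\eta^{-1}\log\E_{\rho_S}e^{-\eta d_h(z)},\\
D_S(z)=\E_{\rho_S}d_h(z),\qquad w_S(z)=\Var_{\rho_S}d_h(z),\qquad K_S=\KL(\rho_S\|\pi).
\end{gather*}
A variance is half the mean squared difference of two independent copies. So \eqref{eq:brier} implies, for every density $q\le2B$ and every $f\in L^2$,
\begin{equation}\label{eq:var}
\int w_S\,dq\le C\,\E_{\rho_S}\|h-f\|^2.
\end{equation}

\begin{lemma}\label{lem:learner}
The function $g_S$ is a density with $b/2\le g_S\le2B$. The difference $\lambda_S-(p-g_S)$ does not depend on $y$. For every $f\in L^2$, we have $\|g_S-f\|^2\le C\,\E_{\rho_S}\|h-f\|^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:learner}, $g_S=p-\lambda_S+\int\lambda_S\,d\nu$. This proves the second claim and shows that $g_S$ integrates to one. In the same way, $\bar h=\E_{\rho_S}h$ equals $p-D_S+\int D_S\,d\nu$. Hence $g_S-\bar h=j-\int j\,d\nu$, where $j=D_S-\lambda_S$. By \eqref{eq:soft},
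\[
0\le j\le\eta w_S\le4\eta B^2\le b/2,
\]
which gives the pointwise bounds. Finally, $\|g_S-\bar h\|^2\le\|j\|^2\le C\int w_S\,d(\mu\otimes\nu)$. The last claim follows from \eqref{eq:var} and $\|\bar h-f\|^2\le\E_{\rho_S}\|h-f\|^2$.
\end{proof}

\begin{lemma}\label{lem:one}
For all $S$ and $z$,
\[
w_{S+z}\le e\,w_S,\qquad D_{S+z}(z)\ge D_S(z)-e\eta\,w_S(z),\qquad K_S\le e\,(2+K_{S+z}).
\]
\end{lemma}

\begin{proof}
For $0\le u\le\eta$, let $\rho^u\propto e^{-ud_h(z)}\rho_S$, so that $\rho^\eta=\rho_{S+z}$. The density $d\rho^u/d\rho_S$ lies in $[1/e,e]$. Every variance under $\rho^u$ is therefore at most $e$ times the corresponding variance under $\rho_S$, which gives the first claim. The second follows by integrating $\frac{d}{du}\E_{\rho^u}d_h(z)=-\Var_{\rho^u}d_h(z)$. For the third, since $v\log v\ge-1$ for $v\ge0$,
\[
K_S\le\E_{\rho_S}\log_+\frac{d\rho_S}{d\pi}\le e\,\E_{\rho_{S+z}}\Big[1+\log_+\frac{d\rho_{S+z}}{d\pi}\Big]\le e\,(2+K_{S+z}).\qedhere
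\]
\end{proof}

\subsection{The Energy of a Pool}

For any probability measure $Q$ on examples, including an empirical measure, define
\[
\Psi(Q)=\frac1{n+1}\E_{S'\sim Q^{n+1}}L^\circ(S').
\]

\begin{lemma}\label{lem:lower}
With $S\sim Q^n$,
\[
\Psi(Q)\ge\E\Big[\int(D_S-e\eta\,w_S)\,dQ+\frac{K_S/e-2}{\eta(n+1)}\Big].
\]
\end{lemma}

\begin{proof}
The Gibbs formula gives $L^\circ(S')=\sum_{z\in S'}D_{S'}(z)+K_{S'}/\eta$. By exchangeability,
\[
\Psi(Q)=\E\Big[D_{S+z}(z)+\frac{K_{S+z}}{\eta(n+1)}\Big],
\]
where $z\sim Q$ is independent of $S$. Now apply Lemma~\ref{lem:one}.
\end{proof}

The next lemma is the gradient identity with two bounds on the remainder. The first serves for large steps and the second for small ones.

\begin{lemma}\label{lem:step}
Let $Q,G$ be probability measures and let $\gamma\in[0,1]$. Put $\bar\lambda=\E_{S\sim Q^n}\lambda_S$ and $\bar w=\E_{S\sim Q^n}w_S$. Then
\[
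\Psi\big((1-\gamma)Q+\gamma G\big)\le\Psi(Q)+\gamma\int\bar\lambda\,d(G-Q)+C\min\Big\{\gamma\eta\int\bar w\,d(G+Q),\ n\gamma^2\Big\}.
\]
\end{lemma}

\begin{proof}
Write $\psi(\gamma)$ for the left side. Draw $S'=(z_0',\dots,z_n')\sim Q^{n+1}$. Form $S''$ by replacing each $z_i'$, independently with probability $\gamma$, by an independent $z_i\sim G$. By Jensen's inequality,
\[
L^\circ(S'')-L^\circ(S')\le\sum_{i\text{ replaced}}\big(D_{S'}(z_i)-D_{S'}(z_i')\big).
\]
Taking expectations gives
\[
\psi(\gamma)-\psi(0)\le\gamma\,\E\big[D_{S+z'}(z)-D_{S+z'}(z')\big],
\]
where $S\sim Q^n$, $z'\sim Q$ and $z\sim G$ are independent. Next,
\[
\lambda_S(z)-\lambda_S(z')=-\eta^{-1}\log\E_{\rho_{S+z'}}e^{-\eta(d_h(z)-d_h(z'))}.
\]
By \eqref{eq:soft} and Lemma~\ref{lem:one}, this is at least $D_{S+z'}(z)-D_{S+z'}(z')-2e\eta\,(w_S(z)+w_S(z'))$. The first remainder bound follows.

For the second, note that $\psi$ is a polynomial. The symmetry of $L^\circ$ gives $\psi'(0)=\int\bar\lambda\,d(G-Q)$ and
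\[
\psi''(\gamma)=n\,\E\iint\big[L^\circ(T+z_1+z_2)-L^\circ(T)\big]\,(G-Q)(dz_1)\,(G-Q)(dz_2),
\]
where $T$ consists of $n-1$ draws from $(1-\gamma)Q+\gamma G$. The bracket is at most $4B$ in absolute value, so $|\psi''|\le16Bn$.
\end{proof}

\subsection{Fluctuations of a Finite Pool}

Let $Q_t$ be the empirical measure of the pool at generation $t$. The average of the laws from which its examples were drawn is the density
\[
q_t=\frac1{N_t}\Big(N_0\,p+m\sum_{j<t}\big(\alpha p+(1-\alpha)g_j\big)\Big)\le2B.
\]
Both $Q_t$ and $q_t$ are $\F_t$-measurable. Define
\[
a_t=\E\Big[\E_{\rho_{S_t}}\|h-q_t\|^2+\frac{1+K_{S_t}}{\eta n}\Big],\qquad r_t=\E\|q_t-p\|^2,\qquad
\beta_t=\sqrt{\frac{\eta n}{N_t}},\qquad \Delta_t=\beta_t(a_t+r_t).
\]
These are finite because the losses are bounded.

\begin{lemma}\label{lem:pool}
For each $f\in\{D_{S_t},w_{S_t},\lambda_{S_t}\}$, we have $\E\big|\int f\,d(Q_t-q_t)\big|\le C\Delta_t$.
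\end{lemma}

\begin{proof}
Write $N=N_t$, $\beta=\beta_t\le1$ and $\rho=\rho_{S_t}$. Fix a function $u$ with $|u|\le1$. Let $P_i$ be the conditional law of the $i$th pool example $z_i$ given everything that precedes it. The conditional expectation of $e^{\pm\beta u(z_i)}$ is at most $\exp(\pm\beta\int u\,dP_i+\beta^2\int u^2dP_i)$. Since $\sum_iP_i=Nq_t$, iterating and adding the two signs gives
\[
\E\exp\Big(\beta N\Big|\int u\,d(Q_t-q_t)\Big|-\beta^2N\int u^2\,dq_t\Big)\le2.
\]

Now let $(u_h)$ be a nonrandom family with $|u_h|\le|d_h|/(2B)\le1$. Apply the last display to $u=u_{h_1}\cdots u_{h_k}$, for which $\int u^2dq_t\le C\|h_1-p\|^2$ by \eqref{eq:brier}. Integrate over $\pi^k$, and use the Gibbs formula to pass from $\pi^k$ to $\rho^k$. That formula holds for each outcome, so the dependence of $\rho$ on the pool is harmless. Jensen's inequality then yields
\begin{equation}\label{eq:powers}
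\E\Big|\int(\E_\rho u_h)^k\,d(Q_t-q_t)\Big|\le C\beta\,\E\,\E_\rho\|h-p\|^2+\frac{k\,\E K_{S_t}+\log2}{\beta N}\le Ck\Delta_t,
\end{equation}
where we used $1/(\beta N)=\beta/(\eta n)$ and $\|h-p\|^2\le2\|h-q_t\|^2+2\|q_t-p\|^2$.

Taking $u_h=d_h/(2B)$ with $k=1,2$, and $u_h=d_h^2/(2B)^2$ with $k=1$, handles $D_{S_t}$ and $w_{S_t}$. For $\lambda_{S_t}$, take $u_h=(1-e^{-\eta d_h})/(4B\eta)$ and expand the logarithm:
\[
\lambda_{S_t}=\sum_{k\ge1}\frac{(4B\eta)^k}{\eta k}\,(\E_\rho u_h)^k.
\]
Since $4B\eta\le1/2$, we have $\sum_k(4B\eta)^k/\eta\le8B$, and \eqref{eq:powers} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\gamma_t=m/N_{t+1}\le1/(t+2)$. Then $\sum_t\gamma_t^2\le1$ and
\begin{equation}\label{eq:clock}
\gamma_t\le s_{t+1}-s_t\le2\gamma_t\le1.
\end{equation}
Put $\phi_t=\E[g_t\mid\F_t]$. The density $q_t$ evolves by $q_{t+1}=q_t+\gamma_t(v_t+\xi_t)$, where
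\[
v_t=\alpha p+(1-\alpha)\phi_t-q_t,\qquad \xi_t=(1-\alpha)(g_t-\phi_t).
\]
The $\xi_t$ are martingale differences, and Lemma~\ref{lem:learner} gives
\begin{equation}\label{eq:noise}
\E\|g_t-q_t\|^2\le Ca_t,\qquad \E\|\xi_t\|^2\le C(1-\alpha)^2a_t.
\end{equation}
We track the energy
\[
V_t=\E\Psi(Q_t)+\frac{r_t}{2(1-\alpha)}.
\]

\paragraph{Step 1: the energy starts small.}
We have $r_0=0$, and each draw from $Q_0$ has marginal law $p$. For any fixed $\rho$, the Gibbs formula and \eqref{eq:brier} give
\[
V_0\le\tfrac12\E_\rho\|h-p\|^2+\frac{\KL(\rho\|\pi)}{\eta(n+1)}.
\]
Hence $V_0\le R$.

\paragraph{Step 2: the energy controls the error.}
Apply Lemma~\ref{lem:lower} to $Q_t$ and take expectations. Replace $Q_t$ by $q_t$ in the integral using Lemma~\ref{lem:pool}. By \eqref{eq:brier} and \eqref{eq:var},
\[
\E\Psi(Q_t)\ge\big(\tfrac12-C\eta\big)\,\E\,\E_{\rho_{S_t}}\|h-q_t\|^2-\frac{r_t}2+\frac{\E K_{S_t}}{2e\eta n}-\frac2{\eta n}-C\Delta_t.
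\]
Reduce $\eta_0$ so that the first coefficient is at least $1/4$. Since $1/(\eta n)\le R$ and $(1-\alpha)^{-1}-1\ge\alpha$,
\begin{equation}\label{eq:coercive}
V_t\ge c\,(a_t+\alpha r_t)-CR-C\Delta_t.
\end{equation}

\paragraph{Step 3: the energy nearly decreases.}
We have $Q_{t+1}=(1-\gamma_t)Q_t+\gamma_tG_t$, where $G_t$ is the empirical measure of the new batch. Its conditional mean given $\F_t$ is the density $q_t+v_t\le2B$. Apply Lemma~\ref{lem:step}, noting that $\bar\lambda=\E[\lambda_{S_t}\mid\F_t]$ and $\bar w=\E[w_{S_t}\mid\F_t]$ are $\F_t$-measurable. Since $\int v_t\,d\nu=0$ for every prompt, Lemmas~\ref{lem:learner} and~\ref{lem:pool} and inequality \eqref{eq:var} give
\[
\E\int\bar\lambda\,d(G_t-Q_t)\le\E\langle p-\phi_t,v_t\rangle+C\Delta_t,\qquad
\E\int\bar w\,d(G_t+Q_t)\le C(a_t+\Delta_t).
\]
Also,
\[
r_{t+1}-r_t=2\gamma_t\E\langle q_t-p,v_t\rangle+\gamma_t^2\big(\E\|v_t\|^2+\E\|\xi_t\|^2\big).
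\]
The first-order terms combine into a negative square:
\[
\langle p-\phi_t,v_t\rangle+\frac{\langle q_t-p,v_t\rangle}{1-\alpha}=-\frac{\|v_t\|^2}{1-\alpha}.
\]
Use the first remainder bound of Lemma~\ref{lem:step} when $N_t<n^2m$, and the second otherwise. With \eqref{eq:noise}, we obtain
\begin{equation}\label{eq:descent}
V_{t+1}-V_t\le-\frac{\gamma_t}2\E\|v_t\|^2+C\big(\kappa_ta_t+\gamma_t\Delta_t+\tau_t\big),
\end{equation}
where
\[
\kappa_t=\gamma_t^2+\eta\gamma_t\mathbf 1\{N_t<n^2m\},\qquad \tau_t=n\gamma_t^2\mathbf 1\{N_t\ge n^2m\}.
\]
By \eqref{eq:clock} and the hypothesis on $\eta$,
\[
\sum_t\kappa_t\le1+\eta\big(1+\log_+(n^2m/N_0)\big)\le3.
\]
Since $\gamma_t^2\le m/N_t-m/N_{t+1}$, we also have $\sum_t\tau_t\le1/n\le R$.

\paragraph{Step 4: summing over generations.}
Set
\[
Z_t=a_t+\alpha r_t+\sum_{j<t}\gamma_j\E\|v_j\|^2,\qquad M_t=\max_{j\le t}Z_j.
\]
Summing \eqref{eq:descent}, and using Step 1 and \eqref{eq:coercive}, gives
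\begin{equation}\label{eq:sum}
Z_t\le C\Big(R+\sum_{j<t}\kappa_jM_j+\Delta_t+\sum_{j<t}\gamma_j\Delta_j\Big).
\end{equation}
Now $q_t-p=\sum_{j<t}\gamma_j(v_j+\xi_j)$. The Cauchy--Schwarz inequality, \eqref{eq:clock}, \eqref{eq:noise} and the orthogonality of martingale differences give
\begin{equation}\label{eq:travel}
r_t\le2s_t\sum_{j<t}\gamma_j\E\|v_j\|^2+C\sum_{j<t}\gamma_j^2a_j\le Cs_tM_t.
\end{equation}
Because $N_0\ge n$, we have $\beta_j\le\sqrt\eta\,e^{-(s_j-1)/2}$. So for $j\le t$,
\[
\Delta_j\le C\beta_js_jM_t\le C\sqrt\eta\,e^{-s_j/4}M_t.
\]
By \eqref{eq:clock}, $\sum_j\gamma_je^{-s_j/4}\le C$. Substituting in \eqref{eq:sum} and taking the maximum over generations up to $t$,
\[
M_t\le CR+C\sum_{j<t}\kappa_jM_j+C\sqrt\eta\,M_t.
\]
Reduce $\eta_0$ so that the last term is at most $M_t/2$. The discrete Gr\"onwall inequality and $\sum_j\kappa_j\le3$ then give $M_t\le CR$ for all $t$.

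Thus $a_t\le CR$ and $\alpha r_t\le CR$, and \eqref{eq:travel} gives $r_t\le Cs_tR$. Relative entropy is at most the $\chi^2$ divergence, and $g_t\ge b/2$. Therefore
\[
\E\,\KL(p\|g_t)\le\frac2b\,\E\|g_t-p\|^2\le C(a_t+r_t)\le CR\min\{1/\alpha,s_t\}.
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Sharpness: Mathematical Results and Proofs}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Constants here are absolute. Put $\epsilon=1/(\eta n)$. By taking $C_1$ large, we may assume that $\epsilon$ is as small a multiple of $\kappa a^2$ as needed. Note that $\kappa\le1/2$.

Let $\pi$ have density proportional to $\exp(-\kappa(\theta-a)^2/(2\epsilon))$ on $[-1/2,1/2]$. The normalizing integral is at most one. Taking $\rho$ uniform on $[0,1/n]$ therefore shows that
\[
R\le n^{-2}+\epsilon(1+\log n)+\kappa a^2/2\le\kappa a^2.
\]

\emph{One generation.} Let $\bar Y$ be the mean response in the training set. The posterior is a Gaussian with center $u=(\bar Y+\kappa a)/(1+\kappa)$ and variance $\epsilon/(1+\kappa)$, truncated to $[-1/2,1/2]$. Call its mean $M(u)$. The derivative $M'(u)$ is the ratio of the truncated to the untruncated variance, so it lies in $[0,1]$. We have $M(u)\ge u$ for $u\le0$, and the Gaussian tail bound gives $M(u)\ge u-C\epsilon$ for $0\le u\le1/4$. By the proof of Lemma~\ref{lem:learner}, the learner returns $1+\hat\theta y$ with $|\hat\theta-M(u)|\le C\epsilon$.

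Let $F(y)=\E M(u)$ when the pool has mean response $y$. The function $F$ is nondecreasing. If $y\le a/16$, Chebyshev's inequality gives $\PP(u>1/4)\le C/n$, and so
\begin{equation}\label{eq:F}
F(y)\ge\frac{y+\kappa a}{1+\kappa}-C\epsilon.
\end{equation}
Moreover, the variance of $\hat\theta$ given the pool is at most $C\epsilon$.

\emph{Many generations.} Let $y_j$ be the mean response of the pool at generation $j$. Then
\[
y_{j+1}\ge T_j(y_j)+\gamma_j\zeta_j,\qquad T_j(y)=(1-\gamma_j)y+\gamma_j\big((1-\alpha)F(y)-C\epsilon\big),
\]
where the $\zeta_j$ are martingale differences with $\E\zeta_j^2\le C\epsilon+1/m$. Since $\sum_j\gamma_j^2/m\le1/N_0$, we have $\E y_0^2+\sum_j\gamma_j^2\E\zeta_j^2\le C\epsilon$. By Doob's inequality, there is an event in $\F_t$ of probability at least $1/2$ on which $y_0$ and all sums $\sum_{i\le j<t}\gamma_j\zeta_j$, for $0\le i<t$, are at most $C\sqrt\epsilon$ in absolute value.

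For $y\le a/16$, inequality \eqref{eq:F} and $\alpha\le\kappa\le1/2$ give
\[
T_j(y)-y\ge\gamma_j\Big(\frac{\kappa(a-y)}3-\alpha y-C\epsilon\Big)\ge\frac{\gamma_j\kappa a}8.
\]
By monotonicity, $T_j(y)\ge a/16$ for $y>a/16$. Also $\sum_{j<t}\gamma_j\ge(s_t-1)/2\ge1/(4\kappa)$. Sum the recursion from the last $j<t$ with $y_j>a/16$, or from $0$ if there is none. On the event above, this gives
\[
y_t\ge a/32-C\sqrt\epsilon\ge a/64.
\]
There, $\E[\hat\theta_t\mid\F_t]\ge F(a/64)-C\epsilon\ge a/100$. The theorem follows from $\KL(p\|g_t)=-\frac12\log(1-\hat\theta_t^2)\ge\hat\theta_t^2/2$.
\end{proof}

\section{Standard Learners: Mathematical Results and Proofs}\label{app:standard}

Define $Q_t$ and $q_t$ as before, for the learner in question. We use two consequences of the strong law for bounded martingale differences. For each fixed set $A$ of examples, $Q_t(A)-q_t(A)\to0$ almost surely. For each fixed set of models, the fraction of the first $t$ fitted models that lie in it differs from the average of the corresponding conditional probabilities by $o(1)$, almost surely. Each proof needs only finitely many sets, and we work on the event where all these limits hold.

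\subsection{Least Squares}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Rescale prompts and thresholds to $[0,\omega n]$. Put
\[
v(x)=\limsup_t\PP(\hat\theta_t<x\mid\F_t),\qquad \tau=\alpha+\delta+4\sqrt\omega.
\]
Consider an interval $I$ of prompts as $t\to\infty$. The conditional expected number of training examples in $I$ tends to $|I|/\omega$. The conditional expected number with response $1$ has upper limit at most $|I|$, and at most $|I|(\alpha+\delta+v(x))$ if $I\subset[0,x)$.

\emph{A forward bound.} Let $x+1\le\omega n$. Suppose that $\hat\theta_t\in[x,x+\frac12)$ and that some training prompt lies in $[x+\frac12,x+\frac12+\sqrt\omega)$. The first training prompt at or after $\hat\theta_t$ must carry a response $1$, since otherwise moving the threshold just past it would lower the loss. So there is a response $1$ in $[x,x+\frac12+\sqrt\omega)$. A union bound gives
\[
v(x+\tfrac12)\le v(x)+\tfrac12\big(\alpha+\delta+v(x+\tfrac12)\big)+\sqrt\omega+e^{-1/\sqrt\omega},
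\]
and hence
\begin{equation}\label{eq:forward}
v(x+\tfrac12)\le2v(x)+\tau.
\end{equation}

\emph{A backward bound.} Let $x\in[12,\omega n]$ be an integer, and assume that $u=v(x)+\tau\le1/40$. Suppose that $\hat\theta_t\in[x-j-1,x-j)$ for an integer $j\ge12$. Let $A_0$ and $A_1$ count the responses $0$ and $1$ on $[\hat\theta_t,x)$. Since the threshold $x$ does not have smaller loss than $\hat\theta_t$,
\[
A_0\,\omega^2(1-\delta^2)\le2A_1\,\omega(1-\delta),\qquad\text{so}\qquad A_1\ge\omega(A_0+A_1)/3.
\]
By Chernoff's bound, the limiting probability that $[x-j,x)$ holds fewer than $j/(2\omega)$ examples is at most $e^{-j/(8\omega)}$. If it holds at least that many, then $[x-j-1,x)$ holds at least $k=\lceil j/6\rceil\ge2$ responses $1$. The upper limit of the probability of this is at most $((j+1)u)^k/k!\le(20u)^k$. Summing over $j$, for small $\omega$,
\begin{equation}\label{eq:backward}
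v(x-12)\le4800\,u^2+\tau.
\end{equation}

\emph{Propagation.} Apply \eqref{eq:backward} once and then \eqref{eq:forward} 26 times. For an absolute constant $C_2\ge2^{24}$, this gives
\[
v(x+1)\le C_2\big((v(x)+\tau)^2+\tau\big)
\]
whenever $x$ is an integer with $12\le x\le\omega n-2$ and $v(x)+\tau\le1/40$. Set $\epsilon=1/(8C_2)$, and choose $\alpha_0,\delta,\omega$ so small that $\tau\le\epsilon/(2C_2)$. Then $v(x)\le\epsilon$ implies $v(x+1)\le\epsilon$. Since $v(0)=0$, inequality \eqref{eq:forward} gives $v(12)\le2^{24}\tau\le\epsilon$. By induction $v(\lfloor\omega n\rfloor-1)\le\epsilon<0.1$, which proves the theorem after undoing the rescaling.
\end{proof}

\subsection{Maximum Likelihood}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Let $a=(1-\alpha)/4$. Choose $J$ so large that
\[
\sum_{i\ge1}\big(e^{-2Ji}+e^{i-aJi/8}\big)\le\frac\epsilon2,\qquad e^{-aJ/3}\le\frac\epsilon2,\qquad \sum_{k\ge1}e^{-kJ/5}\le\epsilon,
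\]
and set $\delta=2^{-16J-2}$. Note that $K\ge4$ and $J\le n/K\le2J$.

We show by induction on $k$ that $u_k=\liminf_tKQ_t(\{(k,1)\})$ is at least $a$. Assume this for all smaller indices. For large $t$, every prompt has pool mass at most $2/K$, and every pair $(x,1)$ with $x<k$ has mass at least $a/(2K)$.

Condition on $\F_t$ and on the first occurrence of $(k,1)$ in $S_t$ being at a given position among the first $\lfloor n/2\rfloor$. The other draws remain independent. The probabilities for earlier draws are inflated by a factor of at most two, and later draws are unaffected. Chernoff's bound gives two estimates.
\begin{itemize}
\item For $1\le i\le k$, the number of responses $0$ on prompts $k-i+1,\dots,k$ has mean at most $8Ji$. It exceeds $16Ji$ with probability at most $e^{-2Ji}$.
\item For $1\le i<k$, the number of responses $1$ on prompts $k-i,\dots,k-1$ among the last $\lceil n/2\rceil$ draws has mean at least $aJi/4$. It is below $i$ with probability at most $e^{i-aJi/8}$.
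\end{itemize}
Outside these events, prompts $k-i+1,\dots,k$ carry at least $i$ responses $1$, for every $1\le i\le k$. The log-likelihood of $h_k$ then exceeds that of $h_{k-i}$ by at least $i\log\frac1{2\delta}-16Ji\log2>0$. Consequently,
\begin{equation}\label{eq:advance}
\liminf_t\PP(\hat k_t\ge k\mid\F_t)\ge(1-\epsilon/2)\big(1-e^{-Ju_k/3}\big).
\end{equation}
A model with index at least $k$ gives $(k,1)$ probability $1/(2K)$. Therefore $u_k\ge f(u_k)$, where
\[
f(u)=2a(1-\epsilon/2)(1-e^{-Ju/3}).
\]
The function $f$ is concave, with $f(0)=0$ and $f(a)\ge2a(1-\epsilon)>a$. So $f(u)>u$ on $(0,a]$. Every model gives $(k,1)$ probability at least $\delta/K$, so $u_k\ge\delta>0$. It follows that $u_k>a$, which completes the induction. Inequality \eqref{eq:advance} with $k=K$ proves the first claim.

Now suppose that each model is trained on the whole pool. Until the first error, the pool can be coupled with an independent sequence from $h_0$. The Hellinger affinity of $h_k$ and $h_0$ is at most $1-k/(5K)$, and the square root of their likelihood ratio along this sequence is a nonnegative supermartingale. By the maximal inequality, the ratio reaches one at some sample size $N\ge N_0$ with probability at most
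\[
\big(1-k/(5K)\big)^{N_0}\le e^{-kJ/5}.
\]
Summing over $k\ge1$ proves the second claim.
\end{proof}

\end{document}
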